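# A Short Proof of Validity for the Chi-Square Test of Distance Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The chi-square test of Shen, Panda and Vogelstein compares the bias-corrected distance correlation with one fixed distribution, $\chi_1^2-1$. Their main theorem says that the test is valid and universally consistent for large samples and small type 1 error levels. We give a short proof in which a Chernoff bound and a second-order Taylor bound replace their induction on convolution integrals. The proof allows infinitely many eigenvalues, and it yields one range of levels for all metrics, kernels and marginal distributions. Two separate supplements give a uniform normal lower bound on the null tail and show that the test is asymptotically valid at every level up to $0.05$.

## 1 Introduction

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$, and consider the hypotheses

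$$H_0:F_{XY}=F_XF_Y,\qquad H_A:F_{XY}\ne F_XF_Y.$$

Distance correlation [14] detects every alternative, as do its metric and kernel versions [8, 10]. After bias correction [13], its limiting null distribution is a weighted sum of centered chi-square variables [15], with weights that depend on the unknown marginals. Shen, Panda and Vogelstein [11] proposed to use the critical value of a single centered chi-square variable in all cases.

Justifying this choice requires a tail comparison. In [11], the density of a finite weighted sum is estimated by induction on the number of terms, through two convolution lemmas, and exponential rates are then compared. The crossing point obtained in this way depends on the weights. Uniform comparisons are known when the *sum* of the weights is fixed [1, 12], but here the *sum of squares* is fixed. The closest work in this normalization is by Hallman [6]. He compares tails beyond the supremum of a family of inflection points, and leaves an upper bound on that supremum as a conjecture.

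In this paper we prove the comparison by looking only at the largest weight. If it is bounded away from one, a Chernoff bound suffices. If it is close to one, the other terms form a small perturbation of mean zero, and a Taylor bound suffices. The ingredients are classical: the exponential moment estimate is that of [7], isolating the largest weight goes back to [16], and a case split on the largest coefficient is familiar from [2].

The complete proof of the main theorem is in Appendix B.1–B.3. It starts from the same background facts as [11] and uses none of the results proved there. Appendices B.4 and B.5 prove the two supplements, on which the main theorem does not depend.

## 2 Method

Let $U\sim\chi_1^2-1$ and $G(x)=\mathbb P(U>x)$. At level $\alpha$, the test of [11] rejects independence when

$$n\,\mathrm{Dcor}_n(\mathbf X,\mathbf Y)\ge x_\alpha,\qquad\text{where } G(x_\alpha)=\alpha .$$

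The statistic may be built from any metrics of strong negative type or any characteristic kernels. Appendix A gives its definition and the moment condition of the underlying limit theorem, which is assumed throughout.

**Theorem 1.** *There is an absolute constant $\alpha_0>0$ such that the test is valid and universally consistent at every level $0<\alpha\le\alpha_0$. Precisely:*

1. *Under $H_0$, the rejection probability converges to a limit that is at most $\alpha$. The limit equals $\alpha$ if $X$ and $Y$ are both binary. In every other case, the rejection probability is below $\alpha$ for all sufficiently large $n$.*
2. *Under $H_A$, the rejection probability converges to one.*

Here "binary" means taking exactly two values. How large $n$ must be may depend on the level and the distribution; see Section 4.

## 3 Supporting Theory

A *weight sequence* is a sequence $w_1\ge w_2\ge\dots\ge0$ with $\sum_i w_i^2=1$. For independent copies $U_i$ of $U$, put

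$$Q_w=\sum_i w_iU_i .$$

The series converges almost surely and in $L^2$. It has mean $0$ and variance $2$, and it has a density because its first term does.

### 3.1 The Limiting Null Distribution

The following is the limit theorem of [15], normalized as in [11], together with a description of its extreme case.

**Theorem 2.** *If $X$ and $Y$ are independent and nonconstant, then $n\,\mathrm{Dcor}_n(\mathbf X,\mathbf Y)\xrightarrow{D}Q_w$ for a weight sequence $w$. Moreover, $w_1=1$ exactly when $X$ and $Y$ are both binary.*

### 3.2 Upper Tail Dominance

Following [11], write $V\preceq_\alpha W$ if $\mathbb P(V>x)\le\mathbb P(W>x)$ for all $x\ge F_W^{-1}(1-\alpha)$. Theorem 1 rests on the next comparison.

**Theorem 3.** *There is an absolute constant $x_0>0$ such that $\mathbb P(Q_w>x)<G(x)$ for all $x\ge x_0$ and all weight sequences with $w_1<1$.*

If the threshold may depend on $w$, as in the original argument, one line is enough. For any $s$ with $1/2<s<1/(2w_1)$,

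$$\mathbb P(Q_w>x)\le e^{-sx}\,\mathbb Ee^{sQ_w}=o(G(x)).$$

The Taylor bound is needed only for uniformity as $w_1\to1$.

The dominance theorem of [11] also includes a normal lower bound. This plays no part in validity, but it too holds uniformly.

**Theorem 4.** *There is an absolute constant $\alpha>0$ such that $\mathcal N(0,2)\preceq_\alpha Q_w\preceq_\alpha U$ for every weight sequence $w$.*

### 3.3 Validity Level

The short proof gives an extremely small $\alpha_0$. In [11], the level $0.05$ is checked for equal weights and supported empirically in general. A separate, longer argument proves it for all weights.

**Theorem 5.** *Every weight sequence satisfies $Q_w\preceq_{0.05}U$. Hence the limiting type 1 error is at most $\alpha$ whenever $\alpha\le0.05$.*

The level cannot be raised to $0.06$. Take $X$ binary and $Y$ uniform on the vertices of an equilateral triangle, with Euclidean distance. Then $w_1=w_2=1/\sqrt2$, and the limiting error at $\alpha=0.06$ is $\exp(-1-x_{0.06}/\sqrt2)\approx0.0612$. In particular, the range $\alpha\le0.215$ from [12], which is quoted for this test in [3], does not carry over.

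## 4 Discussion

The validity of the test comes down to a comparison of two effects. Moving a small fraction $t^2$ of the variance away from the leading term lowers the logarithm of the tail at $x$ by order $xt^2$. The new terms raise it by at most order $t^2$, because they have mean zero. The first effect wins once $x$ exceeds an absolute constant.

We state dominance for the limiting distribution, which is also the object analyzed in the proof in [11]. A literal finite-sample version would be false. The lower bound fails because $n\,\mathrm{Dcor}_n\le n$. For the upper bound, let $X$ and $Y$ be independent Bernoulli$(0.1)$ variables and let $n\ge4$. Both samples equal $(1,1,0,\dots,0)$ with probability $10^{-4}\,0.81^{n-2}$, and then $\mathrm{Dcor}_n=1$. For large $n$ this probability exceeds $e^{-n/2}\ge G(n)$. So the sample size needed for validity cannot be chosen independently of $\alpha$.

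## References

1. N. K. Bakirov. Comparison theorems for distribution functions of quadratic forms of Gaussian vectors. *Theory Probab. Appl.* 40 (1995), 340–348.
2. K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97 (1986), 465–473.
3. D. Edelmann. Approximating the null distribution of generalized distance covariance. arXiv:2608.23793 (2026).
4. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53 (1983), 281–301.
5. C. Gouriéroux, J.-P. Laurent and O. Scaillet. Sensitivity analysis of Values at Risk. *J. Empir. Finance* 7 (2000), 225–245.
6. E. Hallman. Extremal bounds for Gaussian trace estimation. arXiv:2411.15454 (2024).
7. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28 (2000), 1302–1338.
8. R. Lyons. Distance covariance in metric spaces. *Ann. Probab.* 41 (2013), 3284–3305; errata 2018 and 2021.
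9. G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46 (2018), 1441–1454.
10. D. Sejdinovic, B. Sriperumbudur, A. Gretton and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* 41 (2013), 2263–2291.
11. C. Shen, S. Panda and J. T. Vogelstein. The chi-square test of distance correlation. *J. Comput. Graph. Statist.* 31 (2022), 254–262; arXiv:1912.12150.
12. G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126 (2003), 184–202.
13. G. J. Székely and M. L. Rizzo. Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42 (2014), 2382–2412.
14. G. J. Székely, M. L. Rizzo and N. K. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35 (2007), 2769–2794.
15. Q. Zhang, S. Filippi, A. Gretton and D. Sejdinovic. Large-scale kernel methods for independence testing. *Stat. Comput.* 28 (2018), 113–130; arXiv:1606.07892.
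16. V. M. Zolotarev. Concerning a certain probability problem. *Theory Probab. Appl.* 6 (1961), 201–204.

# APPENDIX

## A Background

For $i\ne j$, let $D_{ij}$ be the distance or kernel value of $(x_i,x_j)$, and let $D_{ii}=0$. With a dot denoting summation over an index, put

$$C^{\mathbf X}_{ij}=D_{ij}-\frac{D_{i\cdot}+D_{\cdot j}}{n-2}+\frac{D_{\cdot\cdot}}{(n-1)(n-2)},\qquad \mathrm{Dcov}_n(\mathbf X,\mathbf Y)=\frac{\sum_{i\ne j}C^{\mathbf X}_{ij}C^{\mathbf Y}_{ij}}{n(n-3)}.$$

The correlation $\mathrm{Dcor}_n$ is this covariance divided by $\sqrt{\mathrm{Dcov}_n(\mathbf X,\mathbf X)\,\mathrm{Dcov}_n(\mathbf Y,\mathbf Y)}$. It is set to zero when the denominator vanishes.

A metric $d$ of strong negative type gives the same statistic as the characteristic kernel $K(x,x')=d(x,0)+d(x',0)-d(x,x')$ [10], so it suffices to treat kernels. Write $\phi(x)=K(x,\cdot)$ for the feature map. Being characteristic means that $\mathbb E\phi(X)$ determines the law of $X$.

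We use the following two standard facts. The moment condition is that of [15], namely $\mathbb EK(X,X)^2<\infty$ and likewise for $Y$.

**(F1)** The U-statistic $\mathrm{Dcov}_n(\mathbf X,\mathbf Y)$ converges almost surely to a constant $\mathrm{Dcov}(X,Y)\ge0$. This constant vanishes exactly when $X$ and $Y$ are independent [8, 10].

**(F2)** Let $\lambda_i\ge0$ and $\mu_j\ge0$ be the eigenvalues of the covariance operators of $\phi(X)$ and $\phi(Y)$. Then $\mathrm{Dcov}(X,X)=\sum\lambda_i^2$ and $\mathrm{Dcov}(Y,Y)=\sum\mu_j^2$. Under independence,

$$n\,\mathrm{Dcov}_n(\mathbf X,\mathbf Y)\xrightarrow{D}\sum_{i,j}\lambda_i\mu_jU_{ij},$$

where the $U_{ij}$ are independent copies of $U$ [15, Section 2.3].

## B Proofs

### B.1 Proof of Theorem 1

Take $\alpha_0=G(x_0)$ with $x_0$ from Theorem 3, so that $x_\alpha\ge x_0>0$.

Assume $H_0$. If $X$ or $Y$ is constant, the statistic is zero and the test never rejects. Otherwise, by Theorem 2, the rejection probability converges to $\mathbb P(Q_w>x_\alpha)$. This equals $\alpha$ if both variables are binary. In every other case it is strictly smaller, by Theorem 3.

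Under $H_A$, (F1) shows that $\mathrm{Dcor}_n$ has a positive limit. Hence $n\,\mathrm{Dcor}_n\to\infty$ almost surely. ∎

### B.2 Proof of Theorem 2

By (F1), the distance variances of nonconstant variables are positive. Slutsky's theorem and (F2) give the limit, with weights $\lambda_i\mu_j/(\|\lambda\|_2\|\mu\|_2)$ listed in decreasing order.

We have $w_1=1$ exactly when both covariance operators have rank one, that is, when $\phi(X)$ and $\phi(Y)$ each lie on a line almost surely. This holds for binary variables. Conversely, three distinct points cannot have collinear images under $\phi$. If they did, one point mass would have the same mean embedding as a mixture of the other two. ∎

### B.3 Proof of Theorem 3

For $|s|<1/2$ we have $\log\mathbb Ee^{sU}=\sum_{j\ge2}(2s)^j/(2j)\le s^2/(1-2|s|)$. By independence and Fatou's lemma,

$$\mathbb E\exp\Big(\sum_i c_iU_i\Big)\le\exp\Big(\frac{\|c\|_2^2}{1-2\|c\|_\infty}\Big)\qquad\text{if } c\in\ell^2,\ \|c\|_\infty<\tfrac12. \tag{1}$$

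The density of $U$ is $g(x)=e^{-(x+1)/2}/\sqrt{2\pi(x+1)}$. On $[0,\infty)$ it satisfies $g/2\le-g'\le g$, and integrating gives $G/2\le g\le G$. Hence, for $x,r\ge0$,

$$G''(x)\le g(x)\le G(x),\qquad e^{-r}\le\frac{G(x+r)}{G(x)}\le e^{-r/2}. \tag{2}$$

**Case 1: $w_1\le0.95$.** Markov's inequality and (1) with $c=0.52\,w$ give $\mathbb P(Q_w>x)\le e^{23-0.52x}$. This is less than $g(x)\le G(x)$ once $x$ exceeds an absolute constant.

**Case 2: $0.95<w_1<1$.** For $y\ge6$ and every real $r$,

$$G(y-r)\le r\,g(y)+(e^r+e^{-r}-1)\,G(y). \tag{3}$$

Indeed, the two sides have the same value and slope at $r=0$. On $r\le y$ the right side has the larger second derivative, since (2) gives $G''(y-r)\le G(y-r)\le e^{|r|}G(y)$. For $r>y$ the right side is at least $(e^y-1)g(y)\ge1$.

Write $Q_w=w_1(U_1+R)$, and let $t$ be the $\ell^2$ norm of the coefficients of $R$. Then

$$0<t<\tfrac13,\qquad 1/w_1=\sqrt{1+t^2}\ge1+t^2/3.$$

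Also $\mathbb ER=0$, and $\mathbb Ee^{\pm R}\le e^{3t^2}$ by (1). Condition on $R$, then apply (3) and (2). For $x>36$,

$$\mathbb P(Q_w>x)=\mathbb E\,G(x/w_1-R)\le(2e^{3t^2}-1)\,G(x/w_1)\le e^{6t^2}e^{-xt^2/6}\,G(x)<G(x).\qquad∎$$

This completes the proof of the main theorem.

### B.4 Proof of Theorem 4

Let $N\sim\mathcal N(0,2)$ have density $\varphi$. It suffices to find an absolute $x_1$ such that $\mathbb P(Q_w>x)\ge\mathbb P(N>x)$ for $x\ge x_1$. Then any $\alpha<\min\{G(x_0),\mathbb P(N>x_1)\}$ works. We again split on $w_1$.

**Small $w_1$.** Assume $w_1\le1/4$, and put $\rho=\sum w_i^3\in(0,w_1]$. Write the characteristic function of $Q_w$ as $\xi(t)=e^{-t^2+\Delta(t)}$. Taylor's theorem for $-iu-\frac12\log(1-2iu)$ gives

$$|\Delta|\le\tfrac43\rho|t|^3,\qquad|\Delta+\tfrac43i\rho t^3|\le2w_1\rho t^4 .$$

From $|\xi(t)|=\prod_j(1+4w_j^2t^2)^{-1/4}$ we get $\operatorname{Re}\Delta\ge0$. Bernoulli's inequality also gives $|\xi(t)|\le(1+t^2/4)^{-4}$. Since $|e^\Delta-1-\Delta|\le\frac12|\Delta|^2e^{\operatorname{Re}\Delta}$,

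$$\big|\xi(t)-e^{-t^2}(1-\tfrac43i\rho t^3)\big|\le2w_1\rho\,(t^4+t^6)(1+t^2/4)^{-4}.$$

The right side divided by $|t|$ is integrable. Fourier inversion therefore gives the Edgeworth expansion

$$\mathbb P(Q_w>x)-\mathbb P(N>x)=\tfrac43\rho\,\big(\varphi''(x)+O(w_1)\big),$$

with an absolute implied constant. Now $\varphi''(0)<0<\varphi''(2)$. So there is an absolute $\varepsilon>0$ such that, for $w_1\le\varepsilon$, the function

$$\psi(x)=\Phi^{-1}\big(\mathbb P(Q_w\le x)\big)-x/\sqrt2$$

satisfies $\psi(0)>0>\psi(2)$. Here $\Phi$ is the standard normal distribution function.

Ehrhard's inequality [4] states that, for standard Gaussian measure $\gamma$, convex sets $A,B\subset\mathbb R^m$ and $0<\theta<1$,

$$\Phi^{-1}\big(\gamma(\theta A+(1-\theta)B)\big)\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(B)).$$

As in [9], apply it to sublevel sets of the convex function $\sum_{i\le m}w_i(z_i^2-1)$. Letting $m\to\infty$ shows that $\psi$ is concave on $[0,\infty)$. Hence $\psi(x)<0$ for all $x\ge2$, which is the required inequality.

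**Large $w_1$.** Assume $w_1>\varepsilon$. By Chebyshev's inequality, $\sum_{i\ge2}w_iU_i\ge-2$ with probability at least $1/2$. For $x\ge0$, (2) then gives

$$\mathbb P(Q_w>x)\ge\tfrac12G\big((x+2)/\varepsilon\big)\ge\tfrac12G(0)\,e^{-(x+2)/\varepsilon}.$$

This exceeds $e^{-x^2/4}\ge\mathbb P(N>x)$ once $x$ exceeds an absolute constant. ∎

### B.5 Proof of Theorem 5

Since $x_{0.05}>2.84$, it suffices to prove $\mathbb P(Q_w>x)\le G(x)$ for each fixed $x\ge2.84$. By truncation and renormalization, we may assume there are finitely many weights.

Following the extremal approach of [12], let $w$ maximize $J(w)=\mathbb P(Q_w>x)$ over the nonnegative unit vectors of a given dimension, with no ordering imposed. Discard the zero coordinates and suppose that $m\ge2$ remain, as otherwise there is nothing to prove. We show that $m\le3$ and that the weights are equal.

Put

$$V_i=U_i+1=Z_i^2,\qquad \sigma=\sum w_i,\qquad c=x^2/2-1,\qquad \kappa=c/(2x)>0.533,$$

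where the $Z_i$ are standard normal. For a polynomial $A$ in the $V_i$, let

$$\langle A\rangle=\frac{d}{dx}\,\mathbb E[A;\,Q_w\le x],\qquad f=\langle1\rangle>0.$$

Primes denote further derivatives in $x$. Mapping the ellipsoid $\{Q_w\le x\}$ onto the unit ball shows that these quantities are smooth in $(x,w)$ for positive weights.

For a vector $h$, write $S=\sum h_iU_i$. Integration against smooth test functions of $Q_w$ gives

$$\partial_hJ=\langle S\rangle,\qquad\partial_h^2J=-\langle S^2\rangle',\qquad\langle Q_wA\rangle=x\langle A\rangle, \tag{4}$$

$$\langle U_iA\rangle=2\langle V_i\,\partial A/\partial V_i\rangle-2w_i\langle V_iA\rangle'. \tag{5}$$

The derivative formulas in (4) are of the kind used in [5]. Identity (5) is the Gaussian integration by parts $\mathbb E[U_i\eta(V_i)]=2\mathbb E[V_i\eta'(V_i)]$.

**Step 1: second derivatives at a critical point.** Consider any critical point of $J$ on the sphere with positive coordinates. The Lagrange condition and (4) give $\langle U_i\rangle=xw_if$. Then (5) with $A=1$ gives $\langle U_i\rangle'=-xf/2-f'$. Combining this with the derivative of $\langle Q_w\rangle=xf$ yields

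$$\langle U_i\rangle'=-cf/(x+\sigma).$$

For $j\ne i$, (5) with $A=V_j$ gives $\langle U_iU_j\rangle/w_i+xf=-2\langle V_iV_j\rangle'$. The right side is symmetric in $i$ and $j$. Together with $\langle Q_wU_i\rangle=x\langle U_i\rangle$, this shows

$$\langle U_iU_j\rangle=0\ \text{ if }w_i\ne w_j,\qquad\sum_{j:\,w_j=w_i}\langle U_iU_j\rangle=x^2f. \tag{6}$$

For $h\perp w$, the second derivative of $J$ along the sphere is $H(h)=-\langle S^2\rangle'-xf|h|^2$. Write $S^2=\sum h_iV_iS-(\sum h_i)S$ and apply (5) with $A=S$:

$$H(h)=\sum_i\frac{h_i}{2w_i}\langle U_iS\rangle-f\sum_ih_i^2\Big(\frac1{w_i}+2x\Big)-\frac{cf\,(\sum h_i)^2}{x+\sigma}.$$

If $h_i=h_j$ whenever $w_i=w_j$, then (6) reduces this to

$$\frac{H(h)}{cf}=\sum_ih_i^2\Big(\frac1{w_i}-\frac1\kappa\Big)-\frac{(\sum h_i)^2}{x+\sigma}. \tag{7}$$

Next, suppose that $w_i=w_j=a$ with $i\ne j$, and that this value occurs $k$ times. Rotation invariance in the $(Z_i,Z_j)$ plane gives $\langle V_i^2\rangle=3\langle V_iV_j\rangle$. By (6), $(k+2)\langle V_iV_j\rangle=(x^2+k+2kax)f$. Therefore

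$$H(e_i-e_j)=\frac{4cf}{k+2}\Big(\frac1a-\frac1\kappa\Big). \tag{8}$$

At the maximizer $H\le0$, so every repeated weight is at least $\kappa$.

**Step 2: $\kappa\le m^{-1/2}$, and hence $m\le3$.** This is immediate if the smallest weight is repeated. Otherwise call the smallest weight $b$, and let the next value $a>b$ occur $k$ times. Take $h$ equal to $b$ on those $k$ coordinates, $-ka$ on the smallest coordinate, and zero elsewhere. With $\nu=ka^2+b^2$ and $\tau=ka+b$, formula (7) becomes

$$\frac{H(h)}{cfk\nu}=\frac{\nu}{ab\tau}+\frac{k(a-b)^2}{\nu}\Big(\frac1\tau-\frac1{x+\sigma}\Big)-\frac1\kappa. \tag{9}$$

The middle term is nonnegative, and $\nu-(k+1)ab=(ka-b)(a-b)\ge0$. So $H\le0$ implies

$$\kappa\le\frac{ab\tau}{\nu}\le\frac{\tau}{k+1}\le\frac\sigma m\le m^{-1/2}. \tag{10}$$

**Step 3: three distinct values are impossible.** Suppose $m=3$ and the weights are distinct. By (6) and two applications of (5),

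$$\langle U_1U_2U_3\rangle=\langle U_1U_2V_3\rangle=4w_1w_2\langle V_1V_2V_3\rangle''.$$

Exchanging the indices $2$ and $3$ forces $\langle V_1V_2V_3\rangle''=0$.

Weighting a $\chi_1^2$ law by its value gives $\chi_3^2$. Thus $\langle V_1V_2V_3\rangle$ is the density at $x+\sigma$ of $\sum w_iW_i$, where the $W_i\sim\chi_3^2$ are independent. This sum equals $TW$, where $W=\sum W_i\sim\chi_9^2$ and $T\in[b,1]$ is independent of $W$.

By (10), $\kappa\le1/\sqrt3$, which gives $x+\sigma<4.72$. Also $\kappa\le ab(a+b)/(a^2+b^2)\le b(1+\sqrt2)/2$, which gives $b>0.44$. Hence

$$3.8<(x+\sigma)/T<10.73.$$

The $\chi_9^2$ density has negative second derivative on $(7-\sqrt{14},7+\sqrt{14})$, which contains this range. So $\langle V_1V_2V_3\rangle''<0$, a contradiction.

**Step 4: two distinct values are impossible.** Suppose $w=(a,\dots,a,b)$ with $a\ne b$, labeled so that $b<a$ if $m=2$. Consider the arc of unit vectors of this form from $w$ to the equal-weight vector $u$. By symmetry, $u$ is a critical point on the sphere, and so is every stationary point of $J$ along the arc. We claim that the second derivative along the arc is negative at each such point other than $w$.

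- If $b>a$, then $a$ is repeated, so $a\ge\kappa$. At every later point of the arc, all coordinates exceed $\kappa$. Thus (7) is negative.
- If $b<a$, use (9) with $\nu=1$ and $\tau=\sigma$. Its right side is nonpositive at $w$. It decreases strictly toward $u$, because $ab$ and $\sigma$ increase while $a-b$ decreases. Its value at $u$ is $\sqrt m-1/\kappa$.

This proves the claim in the interior of the arc, and in both cases shows that $m^{-1/2}>\kappa$. At $u$, permutation symmetry makes $H(h)$ a multiple of $|h|^2$, and the multiple is negative by (8). So the claim holds there too.

Since $w$ is a maximizer, $J$ attains its minimum over the arc at some point other than $w$. That point is stationary and has negative second derivative, which is impossible.

**Step 5: equal weights.** It remains to check $Q_w=(\chi_m^2-m)/\sqrt m$ for $m=2,3$. On $[2.84,\infty)$ both densities have logarithmic derivative below $-0.7$, whereas $g'/g>-0.7$. Their hazard rates therefore exceed that of $U$, so $\mathbb P(Q_w>x)/G(x)$ decreases on this interval. At $x=2.84$,

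$$\mathbb P(\chi_2^2>2+2.84\sqrt2)<0.0494,\qquad\mathbb P(\chi_3^2>3+2.84\sqrt3)<0.0478,\qquad G(2.84)>0.05.$$

Thus $\mathbb P(Q_w>x)\le G(x)$ for all $x\ge2.84$. The statement about the test follows as in B.1. ∎
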